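# Exact Complexity of Multilevel Quadratic Programming Problems with Second-Order Cone Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** A nonconvex quadratic function can be minimized in polynomial time under any fixed number of second-order cone constraints. We determine what remains of this tractability when $r$ players decide in turn and ties are broken optimistically. Each player has an arbitrary quadratic objective and a domain of arbitrary dimension, which is independent of the other players and is given by a fixed number of second-order cone and linear constraints. If the follower has one cone constraint, the bilevel problem can be solved exactly in polynomial time, with no convexity, boundedness or regularity assumption. With two cone constraints it is $\exists\mathbb R$-complete and strongly NP-hard. For fixed $r$, the decision problem is complete for level $r-2$ of the real polynomial hierarchy with one cone per player ($r\geqslant3$), and for level $r-1$ with two or more ($r\geqslant2$). For zero-sum games on bounded domains, approximating the value is complete for the same levels of the ordinary polynomial hierarchy.

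**Keywords** Bilevel program · Min-max problem · Nonconvex quadratically constrained quadratic program · Second-order cone · Computational complexity

## 1 Introduction

A multilevel quadratically constrained quadratic programming (QCQP) problem is given by domains $\mathcal F_j\subseteq\mathbb R^{n_j}$ and quadratic functions $q_j$ of $x=(x_1,\cdots,x_r)$, $j=1,\cdots,r$. Player $j$ sees $x_1,\cdots,x_{j-1}$ and chooses $x_j\in\mathcal F_j$ to minimize $q_j$, anticipating the later players. Formally, let $\mathcal R_{r+1}\triangleq\mathcal F_1\times\cdots\times\mathcal F_r$ and

$$\mathcal R_j\triangleq\{x\in\mathcal R_{j+1}\mid q_j(x)\leqslant q_j(\tilde x)\text{ for all }\tilde x\in\mathcal R_{j+1}\text{ with }\tilde x_i=x_i,\ i<j\}.\tag{1}$$

The problem, in its usual optimistic form, is

$$\inf\ q_1(x)\quad\text{s.t.}\quad x\in\mathcal R_2.\qquad\text{(MQCQP)}$$

Its decision version asks whether some $x\in\mathcal R_2$ has $q_1(x)\leqslant0$. If the domains are nonempty and compact and $q_j=(-1)^{j+1}q$, the optimal value is that of the zero-sum game

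$$v=\min_{x_1\in\mathcal F_1}\ \max_{x_2\in\mathcal F_2}\ \min_{x_3\in\mathcal F_3}\cdots\ q(x_1,\cdots,x_r).\tag{2}$$

The cases $r=2$ and $r=3$ of (2) are robust optimization without and with recourse. All input data are rational, and the dimensions $n_j$ are part of the input.

For $r=1$, exact conic representations are known for an ellipsoid with one linear constraint (Sturm and Zhang [19]) or two parallel ones (Burer and Anstreicher [8]). Jin, Tian, Deng, Fang and Xing [13] obtained one for a second-order cone constraint with bounds on its right-hand side. They pointed to several cone constraints, and to two elliptic constraints, as unresolved cases. For polynomial-time solvability alone, these cases are no different from theirs: any fixed number of quadratic constraints can be handled by the methods of Barvinok [1], Grigoriev and Pasechnik [11] and Bienstock [5].

For $r=2$, a conic representation removes the inner problem of (2). This is the standard approach of robust optimization [3], and it gives a convex program when $q$ is convex in $x_1$ and $\mathcal F_1$ is convex. Otherwise it leaves a nonconvex problem with a matrix inequality. Work on nonconvex-nonconcave problems has treated unconstrained quadratic games [21] and the computation of local solutions [4, 15]. Jeroslow [12] showed that multilevel linear programs are hard for the levels of the polynomial hierarchy, but his instances have a growing number of constraints.

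In this paper, each $\mathcal F_j$ is defined by at most $\kappa$ second-order cone constraints and at most $m$ linear inequalities, where $\kappa\geqslant1$ and $m\geqslant0$ are fixed. Put

$$s\triangleq r-2\quad\text{if }\kappa=1,\qquad\quad s\triangleq r-1\quad\text{if }\kappa\geqslant2.\tag{3}$$

We prove the following results.

- The bilevel problem can be solved exactly in polynomial time when the follower has one cone constraint and a fixed number of linear constraints (Theorem 1). This covers the domains of both main theorems of [13].
- For fixed $r$ with $s\geqslant1$, the decision version of MQCQP is $\Sigma_s\mathbb R$-complete (Theorem 3).
- For the same $r$, approximating the value of (2) on bounded domains is $\Sigma_s^p$-complete in the strong sense. It is PSPACE-complete when $r$ is part of the input (Theorem 4).

Here $\Sigma_s^p$ is the $s$th level of the polynomial hierarchy, so $\Sigma_1^p=\mathrm{NP}$. The class $\Sigma_s\mathbb R$ consists of the problems that reduce in polynomial time to the truth of a sentence over the reals with $s$ alternating quantifier blocks, the first one existential. In particular, $\Sigma_1\mathbb R=\exists\mathbb R$. The exact decision problem is thus classified as follows.

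| | $r=1$ (known) | $r=2$ | $r=3$ | fixed $r\geqslant4$ |
|---|---|---|---|---|
| one cone | P | P | $\exists\mathbb R$-complete | $\Sigma_{r-2}\mathbb R$-complete |
| $\kappa\geqslant2$ cones | P | $\exists\mathbb R$-complete | $\Sigma_2\mathbb R$-complete | $\Sigma_{r-1}\mathbb R$-complete |

The step from one cone to two, which cannot be seen in the first column, costs exactly one level of the hierarchy in every other column. To our knowledge, neither the algorithm nor the classification was known.

The difficulty in the algorithm is that a linear constraint can force the follower into a local, nonglobal minimizer on a quadric. For a ball and a given objective, Martínez [14] described such minimizers, and Bienstock and Michalka [6] enumerated them over the faces of a polyhedron. We use the same enumeration, but the objective now varies with the leader's high-dimensional decision. We show that a bounded number of quadratic functions of the objective's linear term suffice to identify an optimal reply. The hardness results rest on an opposite property of two balls: when coupled by a Lorentz transformation, they give an exact penalty for arbitrarily many quadratic equations.

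Section 2 develops these two tools. The bilevel algorithm is given in Sect. 3 and the classification in Sect. 4. Section 5 concludes the paper.

## 2 Notations and Properties

A quadratic function is a polynomial of degree at most two. A cone constraint $\|Py+p\|\leqslant a^Ty+a_0$ is equivalent to one quadratic and one linear inequality, and we use it in that form. A count is called *bounded* if it depends only on the fixed numbers of constraints.

### 2.1 Properties of the Secular Function

Let $g(y)=y^TBy+2b^Ty+\beta$, where $B$ is any symmetric matrix, and let $C$ have $m$ rows. For a symmetric matrix $A$, define

$$\mathcal F\triangleq\{y\in\mathbb R^n\mid g(y)\leqslant0,\ Cy\leqslant d\},\qquad f_{\delta,c}(y)\triangleq y^T(A+\delta I)y+2c^Ty.\tag{4}$$

For a set $S$ of rows, let $E_S\triangleq\{y\mid C_Sy=d_S\}$. Let $E_S^0$ be the set of points at which the restriction of $g$ to $E_S$ vanishes together with its gradient. A quadratic function is constant on its critical set, so $E_S^0$ is affine or empty. Denote by $\mathcal E$ the family of the nonempty sets $E_S$ and $E_S^0$. It has at most $2^{m+1}$ members.

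Write $E\in\mathcal E$ as $\{y^0+Nu\}$ with $N$ of full column rank, and put

$$M(\lambda)\triangleq N^T(A+\delta I+\lambda B)N,\qquad\Delta(\lambda)\triangleq\det M(\lambda),\qquad B_E\triangleq N^TBN.$$

If $E$ is a point, we take $\Delta=1$. We call $\delta$ *admissible* if $\Delta(0)\neq0$ for every $E\in\mathcal E$. All but finitely many $\delta$ are admissible, and we fix one throughout this subsection.

When $\Delta(\lambda)\neq0$, the function $f_{\delta,c}+\lambda g$ has a unique stationary point on $E$, namely

$$y_E(\lambda,c)=y^0-NM(\lambda)^{-1}\nu(\lambda,c),\qquad\nu(\lambda,c)\triangleq N^T\big(c+\lambda b+(A+\delta I+\lambda B)y^0\big).$$

The *secular function* is $\varphi(\lambda,c)\triangleq g(y_E(\lambda,c))$. Primes denote derivatives in $\lambda$. Finally, $\Lambda$ is the set of real $\lambda$ for which $M(\lambda)$ has at most one negative eigenvalue.

We use the following fact twice.

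$(*)$ A nonsingular symmetric or Hermitian form with at most one negative eigenvalue is not negative semidefinite on any two-dimensional subspace.

Indeed, such a form is positive definite on a subspace of codimension at most one.

**Lemma 1** *The set $\Lambda$ contains at most four zeros of $\Delta$. The rest of $\Lambda$ consists of at most three connected components of $\{\lambda\mid\Delta(\lambda)\neq0\}$.*

*Proof* The inertia of $M$ is constant on each component. Hence it suffices to exclude three zeros $\alpha_1<\alpha_2<\alpha_3$ of $\Delta$ lying strictly between two points $\lambda_1,\lambda_2\in\Lambda$.

Choose $e_i\neq0$ with $M(\alpha_i)e_i=0$. These are eigenvectors of $M(0)^{-1}B_E$ for the distinct eigenvalues $-1/\alpha_i$. They are therefore linearly independent and pairwise orthogonal with respect to every $M(\lambda)$, and

$$M(\lambda)e_i=(1-\lambda/\alpha_i)M(0)e_i.$$

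The affine function $e_i^TM(\lambda)e_i$ vanishes at $\alpha_i$, so it is nonpositive at $\lambda_1$ or at $\lambda_2$. Two of the three vectors share the same endpoint, say $\lambda_1$. On their span, $M(\lambda_1)$ is negative semidefinite and injective. This contradicts $(*)$ on the quotient by the kernel of $M(\lambda_1)$. □

For a ball, the secular function is convex between its poles [14]. The next lemma replaces this property for a general quadric. Its first step is the simplest case of Pontryagin's invariant subspace theorem (see [10]).

**Lemma 2** *Let $J$ be one of the components in Lemma 1. There are real polynomials $P_1,P_2$ of degree at most five, and a rational function $h$ with no poles and at most three zeros in $J$, all independent of $c$, with the following property. For every $c$, on every subinterval of $J$ where $h\neq0$, the function $W\triangleq P_1\varphi'+P_2\varphi''$ is monotone and $(\varphi'/h)'$ has the sign of $W$.*

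*Proof* Fix $\lambda_0\in J$. Put $t\triangleq\lambda-\lambda_0$, $M_0\triangleq M(\lambda_0)$ and $T\triangleq M_0^{-1}B_E$. Then $M(\lambda)=M_0(I+tT)$ and $T^TM_0=M_0T$.

We first find $p\in\mathbb C$ such that $1+tp\neq0$ on $J$ and

$$\zeta^*M(\lambda)\zeta\geqslant0\quad\text{for all }\lambda\in J\text{ and all }\zeta\text{ in the range of }T-\bar pI.\tag{5}$$

If $M_0$ is positive definite, take $p=0$.

Otherwise, $T$ has a complex eigenvector $e$ with $e^*M_0e\leqslant0$. To see this, suppose first that the eigenvalues of $T$ are distinct. An eigenvector for a nonreal eigenvalue satisfies $e^*M_0e=0$. If all eigenvalues are real, the eigenvectors form an $M_0$-orthogonal basis, and one of them has $e^TM_0e<0$. The symmetric matrices $B_E$ giving distinct eigenvalues are dense, so the general case follows by taking a limit of unit eigenvectors.

Let $Te=pe$. If $p$ is real, then $1+tp>0$ on $J$ because $M(\lambda)$ is nonsingular there. If $p$ is not real, then $1+tp\neq0$ and $e^*M_0e=0$. In both cases $e^*M(\lambda)e\leqslant0$ on $J$. Every $\zeta$ in (5) satisfies $e^*M(\lambda)\zeta=0$. If $\zeta^*M(\lambda)\zeta$ were negative, $e$ and $\zeta$ would be independent and would contradict $(*)$. This proves (5).

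Now let $w\triangleq M_0^{-1}N^T(By_E(\lambda_0,c)+b)$. Then $y_E(\lambda,c)=y_E(\lambda_0,c)-tN(I+tT)^{-1}w$. Substituting this in $g$ and differentiating gives

$$\varphi'=-2w^TM_0(I+tT)^{-3}w.$$

Put $\pi(\lambda)\triangleq|1+tp|^2$ and $\mathcal L\psi\triangleq\pi\psi''+4\pi'\psi'+6\pi''\psi$. For a scalar $a$, direct differentiation gives

$$\mathcal L(1+ta)^{-3}=12(a-p)(a-\bar p)(1+ta)^{-5}.\tag{6}$$

The same identity holds with $T$ in place of $a$. With $\zeta\triangleq(T-\bar pI)(I+tT)^{-3}w$, it follows from (5) that

$$\mathcal L\varphi'=-24\,\zeta^*M(\lambda)\zeta\leqslant0\quad\text{on }J.$$

Let $h\triangleq\operatorname{Re}(1+tp)^{-3}=\rho/\pi^3$, where $\rho\triangleq\operatorname{Re}(1+t\bar p)^3$ is a nonzero polynomial of degree at most three. By (6), $\mathcal Lh=0$. Define

$$W\triangleq\pi^4(h\varphi''-h'\varphi')=(3\pi'\rho-\pi\rho')\varphi'+\pi\rho\,\varphi''.$$

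Then $W'=\pi^3h\,\mathcal L\varphi'$ and $(\varphi'/h)'=W/(\pi^4h^2)$, which proves both claims. □

Call a function of $(\lambda,c)$ *elementary* if, for some $E\in\mathcal E$, it is one of the following:

- a coordinate of $y_E$ or of $Cy_E$;
- the function $f_{\delta,c}(y_E(\lambda,c))$;
- a function $P_0\varphi+P_1\varphi'+P_2\varphi''$, where the $P_i$ are real polynomials in $\lambda$ of degree at most five.

If $\psi$ is elementary, then $\Delta^4\psi$ is a polynomial of degree at most two in $c$. A *test* is a quadratic function of the form

$$c\mapsto\partial_\lambda^i(\Delta^4\psi)(\alpha,c),\qquad\alpha\in\mathbb R,\quad i\geqslant0.$$

A test is specified by one of polynomially many discrete choices and a bounded number of real parameters, namely $\delta$, $\alpha$ and the coefficients of the $P_i$. Its coefficients are polynomials of degree $O(n)$ in these parameters.

**Lemma 3** *There is a number $K$, depending only on $m$, with the following property. Suppose that $\delta$ is admissible and that $f_{\delta,c}$ attains its minimum on $\mathcal F$ for every $c$. Then, for each $c$ outside a proper algebraic subset of $\mathbb R^n$, there are $E\in\mathcal E$, a number $\lambda$ with $\Delta(\lambda)\neq0$, and at most $K$ tests, such that $y_E(\lambda,\tilde c)$ minimizes $f_{\delta,\tilde c}$ on $\mathcal F$ whenever these tests take the same values at $\tilde c$ as at $c$.*

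*Proof* Let $\psi\not\equiv0$ be elementary and let $\alpha\in\mathbb R$. Expand $\Delta^4\psi$ in powers of $\lambda-\alpha$ and take the lowest coefficient that is a nonzero polynomial in $c$. Up to a constant factor this is a test, which we call the *leading test* of $\psi$ at $\alpha$. For $\alpha=\pm\infty$, use the highest coefficient in powers of $\lambda$. If the leading test has the same nonzero value at $c$ and $\tilde c$, then $\psi(\cdot,c)$ and $\psi(\cdot,\tilde c)$ have the same nonzero sign at all points sufficiently near, but different from, $\alpha$.

The leading tests selected below do not depend on $c$. The exceptional algebraic set is the union of their zero sets. Let $c$ lie outside it, and let $\tilde c$ agree with $c$ on all selected tests.

*Step 1: singular multipliers.* Let $\alpha\in\Lambda$ and $\Delta(\alpha)=0$. The Laurent expansion of $M(\lambda)^{-1}$ at $\alpha$ begins with $(\lambda-\alpha)^{-i}U$, where $i\geqslant1$, $U\neq0$ and $UM(\alpha)=0$. The corresponding coefficient of $y_E$ is $-NU\nu(\alpha,c)$, which is not identically zero in $c$. It vanishes whenever $f_{\delta,c}+\alpha g$ has a stationary point on $E$, because $\nu(\alpha,c)$ then lies in the range of $M(\alpha)$.

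Select the leading test at $\alpha$ of a coordinate of $y_E$ in which this coefficient is not identically zero. It follows that neither $f_{\delta,c}+\alpha g$ nor $f_{\delta,\tilde c}+\alpha g$ has a stationary point on $E$.

*Step 2: zeros of the secular function.* Suppose that $g$ does not vanish identically on $E$. Then $\varphi\not\equiv0$, since $y_E(\lambda,\cdot)$ maps onto $E$. Cut each interval $J$ of Lemma 1 at the zeros of $h$, and select the tests that give the values of $\varphi$ at the cuts. Let $J_0$ be one of the resulting open intervals. At both ends of $J_0$, select the leading tests of those of $W,\varphi',\varphi$ that are not identically zero in $(\lambda,c)$.

For the given $c$, Lemma 2 shows that these functions have at most one, two and three zeros in $J_0$, respectively. Let $Z$ be the set of all these zeros. Select the tests that give the values of $W,\varphi',\varphi$ on $Z$.

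Let $J_1$ be a component of $J_0\setminus Z$. We claim that, for $\psi=W,\varphi',\varphi$ in this order, either $\psi\equiv0$ or $\psi(\cdot,\tilde c)$ has no zero in $J_1$.

By Lemma 2 and the claim for the preceding function, $\psi(\cdot,\tilde c)$ is monotone on $J_1$, after division by $|h|$ when $\psi=\varphi'$. Suppose that $\psi\not\equiv0$ and, say, $\psi(\cdot,c)>0$ on $J_1$. At an end of $J_1$ that belongs to $Z$, we have $\psi(\cdot,\tilde c)=\psi(\cdot,c)\geqslant0$. Near an end that is also an end of $J_0$, the leading test gives $\psi(\cdot,\tilde c)>0$. Hence $\psi(\cdot,\tilde c)\geqslant0$ on $J_1$. By monotonicity, an interior zero would make this rational function vanish on an interval, and so identically. Its nonzero leading test excludes this, and the claim follows.

Consequently, $\varphi(\cdot,c)$ and $\varphi(\cdot,\tilde c)$ have the same zeros in $J$, and the number of these zeros is bounded.

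*Step 3: comparison of candidates.* Call $(E,\lambda)$ a *candidate* if $\lambda=0$ or if $\lambda$ is one of the zeros of $\varphi$ in Step 2. Let $y$ minimize $f_{\delta,\tilde c}$ on $\mathcal F$, and let $S$ be its set of active linear constraints. Then $y$ is a local minimizer on $E_S\cap\{g\leqslant0\}$. There are three cases.

- If $g(y)<0$, then $y=y_{E_S}(0,\tilde c)$.
- If $y\in E_S^0$, then $y=y_{E_S^0}(0,\tilde c)$.
- Otherwise $y$ is a regular point of the quadric $E_S\cap\{g=0\}$ and has a Lagrange multiplier $\lambda$. By the second-order necessary condition, $M(\lambda)$ is positive semidefinite on a hyperplane, so $\lambda\in\Lambda$. Step 1 gives $\Delta(\lambda)\neq0$. Thus $y=y_{E_S}(\lambda,\tilde c)$ and $\varphi(\lambda,\tilde c)=0$.

In every case $y$ comes from a candidate. The same holds for $c$ itself.

For each candidate, select the tests that give the values of the objective, of $g$ and of $Cy$ at $y_E(\lambda,\cdot)$. The same candidates are then feasible for $c$ and $\tilde c$, with the same objective values. A candidate that is optimal for $c$ is therefore optimal for $\tilde c$. By Lemma 1, we have used $O(2^m)$ tests. □

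### 2.2 Properties of Two Coupled Balls

Let $\sigma\in\{1,-1\}$. The symbol $\operatorname{opt}$ means maximization if $\sigma=1$ and minimization if $\sigma=-1$. Put $I_1\triangleq[1/4,4]$ and $I_{-1}\triangleq(1/2,\infty)$. Split $y=(\hat y,\bar y)$ and $z=(\hat z,\bar z)$ with $\hat y,\hat z\in\mathbb R^2$, and define

$$\ell\triangleq\frac{4\hat y_1+5}3,\qquad w\triangleq\Big(\frac{5\hat y_1+4}3,\ \hat y_2\Big)^T.$$

The map $(1,\hat y)\mapsto(\ell,w)$ is a Lorentz transformation, that is, $\ell^2-\|w\|^2=1-\|\hat y\|^2$.

**Lemma 4** *Let $p(\bar y,\bar z)$ be a quadratic function whose part of degree two in $\bar z$ is $-\bar z^TD\bar z$, where $D$ has largest eigenvalue $1/2$. Define*

$$L_\tau\triangleq p-\sigma\big(\|\bar y\|^2/\tau+\tau\|\bar z\|^2\big),\qquad\Phi(\tau)\triangleq\sup_{\bar y}\operatorname*{opt}_{\bar z}L_\tau,$$

$$q\triangleq p+2\sigma(\hat z^Tw-\ell)-(1-\sigma)(1-\|y\|^2),\qquad P\triangleq\max_{\|y\|\leqslant1}\operatorname*{opt}_{\|z\|\leqslant1}q.$$

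*Then $P\leqslant\sup_{\tau\in I_\sigma}\Phi(\tau)$. Moreover, $P\geqslant\Phi(\tau)$ for every $\tau\in[1,2]$ at which $\Phi(\tau)$ has optimizers with $\|\bar y\|,\|\bar z\|\leqslant1/4$. For $\sigma=1$, both claims remain true if the two balls are replaced by the two ellipsoids*

$$49\|y\|^2+\|z\|^2\leqslant50,\qquad\|y\|^2+49\|z\|^2\leqslant50.\tag{7}$$

*Proof* For every $\tau>0$, expanding the squares gives

$$q=L_\tau+\sigma\Big[\frac{(\tau-\ell)^2}\tau-\tau\Big\|\hat z-\frac w\tau\Big\|^2-\frac{1-\|y\|^2}\tau-\tau(1-\|z\|^2)\Big]-(1-\sigma)(1-\|y\|^2).\tag{8}$$

If $\|\bar y\|\leqslant1/4$, then any value $\ell\in[0.9,2.1]$ can be attained with $\|y\|=1$. Indeed, it requires $|\hat y_1|\leqslant0.575$, and $\hat y_2$ is free.

For $\sigma=1$: On the unit ball, $\ell\in[1/3,3]$. Taking $\tau=\ell$ in (8) gives $q\leqslant L_\ell\leqslant\Phi(\ell)$. For the lower bound, take the optimizers $\bar y,\bar z$. Choose $\hat y$ with $\|y\|=1$ and $\ell^2=\tau^2(1-\|\bar z\|^2)+\|\bar y\|^2$, and put $\hat z=w/\tau$. Then $\|z\|=1$, and (8) gives $q\geqslant\Phi(\tau)$.

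The set (7) contains the product of the balls, so the lower bound persists there. On (7) we have $\ell\in[1/4,4]$, so $(1/\ell,\ell)$ is a nonnegative combination of $(49,1)$ and $(1,49)$. Hence $(1-\|y\|^2)/\ell+\ell(1-\|z\|^2)\geqslant0$, and the upper bound persists as well.

For $\sigma=-1$: The trust-region problem has no Lagrangian duality gap (see [19]). Its dual function is concave, and here it is finite for $\tau>1/2$ and equal to $-\infty$ for $\tau<1/2$. Thus (8) yields

$$\min_{\|z\|\leqslant1}q=\sup_{\tau>1/2}\Big[\min_{\bar z}L_\tau-\frac{(\tau-\ell)^2}\tau-\Big(2-\frac1\tau\Big)(1-\|y\|^2)\Big].$$

The upper bound follows at once. For the lower bound, take the optimizer $\bar y$ and choose $\hat y$ with $\ell=\tau$ and $\|y\|=1$. □

**Lemma 5** *Let $g_1,\cdots,g_k$ be quadratic functions on $\mathbb R^n$ with integer coefficients, let $R$ be a positive integer, and put $\gamma(x)\triangleq\max_j|g_j(x)|$. For either $\sigma$, one can construct in polynomial time a quadratic function $q(x,y,z)$ such that*

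$$P(x)\triangleq\max_{\|y\|\leqslant1}\operatorname*{opt}_{\|z\|\leqslant1}q(x,y,z)$$

*has whichever of the following properties is prescribed, for all $\|x\|\leqslant R$.*

*(a) $P(x)\geqslant\gamma(x)$, and $P(x)=0$ whenever $\gamma(x)=0$.*

*(b) $\gamma(x)\leqslant P(x)\leqslant\gamma(x)+\varepsilon$, where $1/\varepsilon$ is a given positive integer. In this case the coefficients of $q$ have a common denominator and numerators bounded by a polynomial in $k$, $n$, $R$, $1/\varepsilon$ and the largest absolute coefficient of the $g_j$.*

*For $\sigma=1$, the two balls may be replaced by (7).*

*Proof* Enlarge the list so that it is closed under negation. Then $\gamma=\max_jg_j$. Put $d_j\triangleq j/(2k)$ and $\tau_j\triangleq1/(1-d_j)\in[1,2]$. Split $\bar y$ and $\bar z$ into blocks $y_j$ and $z_j$, $j=1,\cdots,k$. By the identity $4ab=(a+b)^2-(a-b)^2$, every rational quadratic function is a difference of squared norms of rational affine maps.

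For (a): The Cauchy matrix with entries $1/(\tau_i+\sigma d_j)$ is invertible. Hence there are linear combinations $G_j$ of the $g_i$ such that

$$\sum_j\frac{\sigma G_j}{\tau_i+\sigma d_j}=g_i,\qquad i=1,\cdots,k.$$

Write $\eta^2G_j=\|B_j(x)\|^2-\|A_j(x)\|^2$ with affine maps $A_j,B_j$. Choose the rational scale $\eta>0$ so small that $\sum_j\|A_j\|^2$ and $\sum_j\|B_j\|^2$ are at most $1/64$ for $\|x\|\leqslant R$. Apply Lemma 4 to

$$p\triangleq\sum_j\Big(-\frac1{d_j}\|y_j-A_j(x)\|^2-d_j\|z_j\|^2+2B_j(x)^Tz_j\Big).$$

For $\tau\in I_\sigma$, the optimizers are $y_j=\tau A_j/(\tau+\sigma d_j)$ and $z_j=\sigma B_j/(\tau+\sigma d_j)$, and

$$\Phi(\tau)=\eta^2\sum_j\frac{\sigma G_j(x)}{\tau+\sigma d_j}.$$

For $\tau\in[1,2]$ they satisfy $\|\bar y\|,\|\bar z\|\leqslant1/4$. We have $\Phi(\tau_i)=\eta^2g_i(x)$, and $\Phi\equiv0$ when $\gamma(x)=0$. Dividing the payoff of Lemma 4 by $\eta^2$ proves (a).

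For (b): Write $g_j=\|a_j(x)\|^2-\|b_j(x)\|^2$ and put $S(x)\triangleq\sum_i\|b_i(x)\|^2$. The affine map $A_j\triangleq\eta\,(a_j,(b_i)_{i\neq j})$ satisfies $\|A_j\|^2=\eta^2(g_j+S)$. Choose a polynomially bounded integer $1/\eta$ such that $\sum_j\|A_j\|^2\leqslant1/64$ for $\|x\|\leqslant R$. Let $\theta\triangleq\varepsilon\eta^2/(2k^2)$ and

$$p\triangleq\sum_j\Big(2\sigma y_j^Tz_j-\frac12\|z_j-y_j/\tau_j\|^2+\theta\big(2A_j(x)^Ty_j-\|y_j\|^2\big)\Big).$$

Optimizing over $z_j$ and then over $y_j$ gives

$$\Phi(\tau)=\sum_j\frac{\theta^2\|A_j\|^2}{\theta+\chi_j(\tau)},\qquad\chi_j(\tau)\triangleq\frac\tau{2\tau+\sigma}\Big(\frac1\tau-\frac1{\tau_j}\Big)^2.$$

The optimizers are $y_j=\theta A_j/(\theta+\chi_j)$ and $z_j=(2+\sigma/\tau_j)y_j/(2\tau+\sigma)$. Again $\|\bar y\|,\|\bar z\|\leqslant1/4$ for $\tau\in[1,2]$.

Clearly $\Phi(\tau_j)\geqslant\theta\|A_j\|^2$. For each $\tau\in I_\sigma$, all indices but at most one have $|1/\tau-1/\tau_j|\geqslant1/(4k)$, and hence $\chi_j\geqslant1/(96k^2)$. Therefore

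$$\Phi(\tau)\leqslant\theta\max_j\|A_j\|^2+2k^2\theta^2.$$

Divide the payoff of Lemma 4 by $\theta\eta^2$ and subtract $S(x)$. This gives the inequalities in (b), and the bound on the coefficients is immediate from the construction. □

### 2.3 Some Useful Results

Call a first-order formula over the reals *short* if it satisfies three conditions:

- its number of free variables and its quantifier depth are bounded;
- it has polynomial length, and its polynomials have polynomial degree;
- it can be written down from the data with polynomially many arithmetic operations and comparisons, and in polynomial time when the data are rational.

Rational functions may occur, with the condition that their denominators do not vanish. Determinants of matrices whose entries are such polynomials may also occur, since they can be expanded in polynomial time in a bounded number of variables.

**Lemma 6** [2, 16] *(i) The quantifiers of a short formula can be eliminated with polynomially many arithmetic operations and comparisons, and in polynomial time for rational data. In particular, a real number defined by a short formula with rational data can be computed in polynomial time, as an integer polynomial with an isolating interval.*

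*(ii) A prenex formula of length $L$ with integer coefficients, bounded degree and a fixed number of quantifier blocks has a quantifier-free equivalent whose integer coefficients have at most $2^{L^{O(1)}}$ bits.*

The next lemma is a version with parameters of the method of Barvinok [1] and Grigoriev and Pasechnik [11]. The idea of deforming the quadratic map to keep the corank small is from [11].

Let $Q=(Q_1,\cdots,Q_k)$ with $Q_j(x)=x^TA_jx+2b_j^Tx+c_j$ on $\mathbb R^n$. Put

$$V_j\triangleq\operatorname{diag}(1^j,2^j,\cdots,n^j),\qquad H(t,\mu)\triangleq I+\sum_{j=1}^k\mu_j(A_j+tV_j).$$

Choose a set $S$ of at most $k$ indices. If the principal submatrix of $H$ on the complement of $S$ is nonsingular, then the rows outside $S$ of the system

$$H(t,\mu)x=-\sum_j\mu_jb_j\tag{9}$$

determine $x$ as a rational function of $(t,\mu,x_S)$. Let $\Gamma(Q)$ be the union of the images of these $O(n^k)$ rational maps. Each map has at most $2k+1$ variables.

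**Lemma 7** *For every $x^0\in\mathbb R^n$ there is $x\in\operatorname{cl}\Gamma(Q)$ with $Q(x)=Q(x^0)$. Consequently, for fixed $k$, the condition $w\in Q(\mathbb R^n)$ has a short formula. This remains true when the coefficients of $Q$ are rational functions, of polynomial degree, of a bounded number of further variables.*

*Proof* Put $A_0=V_0=I$. Consider the points $((t_0:t),\mu)$ of the complex variety $\mathbb P^1\times\mathbb P^k$ at which $\sum_{j=0}^k\mu_j(t_0A_j+tV_j)$ has corank greater than $k$. They form a Zariski closed set, so their projection to $\mathbb P^1$ is Zariski closed. The projection misses $(0:1)$, because a nonzero polynomial of degree at most $k$ has at most $k$ roots. It is therefore finite. Hence, for all small $t>0$, the matrix $H(t,\mu)$ has corank at most $k$ for every $\mu$.

Let $Q_j^t(x)\triangleq Q_j(x)+tx^TV_jx$, and let $x^t$ minimize

$$\|x\|^2+t^{-1}\|Q^t(x)-Q^t(x^0)\|^2.$$

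Stationarity gives (9) with $\mu=2(Q^t(x^t)-Q^t(x^0))/t$. A symmetric matrix has a nonsingular principal submatrix of order equal to its rank, so $x^t\in\Gamma(Q)$. Comparison with $x^0$ gives $\|x^t\|\leqslant\|x^0\|$ and $\|Q^t(x^t)-Q^t(x^0)\|^2\leqslant t\|x^0\|^2$. Any limit point of $x^t$ as $t\to0$ proves the first claim.

It follows that $w\in Q(\mathbb R^n)$ if and only if

$$\exists R\ \forall\eta>0\ \exists x\in\Gamma(Q):\quad\|x\|^2\leqslant R,\quad\|Q(x)-w\|^2\leqslant\eta.$$

Substituting the rational maps for $x$ makes this formula short, with or without the further variables. □

**Lemma 8** *Fix $s\geqslant1$.*

*(i) (Schaefer and Štefankovič [17]) Let $f$ be an explicitly given integer polynomial of bounded degree, and let $u_1,\cdots,u_s$ range over $[-1,1]^n$. For odd $s$, it is $\Sigma_s\mathbb R$-hard to decide $\exists u_1\forall u_2\cdots\exists u_s:f\leqslant0$. For even $s$, it is $\Sigma_s\mathbb R$-hard to decide $\exists u_1\forall u_2\cdots\forall u_s:f<0$.*

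*(ii) (Stockmeyer [18], Wrathall [20]) Deciding quantified Boolean formulas with $s$ alternating blocks, the first one existential, is $\Sigma_s^p$-complete. The matrix may be taken in 3-CNF for odd $s$ and in 3-DNF for even $s$. If $s$ is part of the input, the problem is PSPACE-complete.*

Part (i) is the normal form of [17] for closed bounded ranges, after rescaling the variables and, where needed, squaring or negating the polynomial.

## 3 Bilevel QCQP with One Second-Order Cone Constraint

In this section the follower has the domain $\mathcal F$ of (4), which may be unbounded or nonconvex. The leader's constraints may involve both decisions.

**Theorem 1** *Fix $k$ and $m$. Let $\mathcal F$ be defined by one quadratic inequality and $m$ linear inequalities, and let $q_1,q_2,g_1,\cdots,g_k$ be quadratic functions, all with rational data. Consider*

$$\begin{aligned}\inf\ \ &q_1(x,y)\\\text{s.t.}\ \ &g_i(x,y)\leqslant0,\quad i=1,\cdots,k,\\&y\in\operatorname{argmin}\{q_2(x,\tilde y)\mid\tilde y\in\mathcal F\}.\end{aligned}\tag{10}$$

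*In polynomial time one can decide whether (10) is feasible, whether it is bounded below and whether its infimum is attained. One can also compute the infimum when it is finite, and an optimal solution when one exists, as real algebraic numbers.*

*Proof* Let $\mathcal R$ be the set of pairs $(x,y)$ satisfying the last constraint of (10), and let $G\triangleq(q_1,g_1,\cdots,g_k)$. We construct a short formula for $G(\mathcal R)$. Up to a function of $x$ alone, $q_2(x,y)=f_{0,c(x)}(y)$ for a matrix $A$ and an affine map $c(x)$.

We first define a family of points with few parameters. Choose $E\in\mathcal E$, numbers $\delta,\lambda$ with $\Delta(\lambda)\neq0$, and tests $T_1,\cdots,T_K$, with $K$ as in Lemma 3. Write $Y(x,c)\triangleq(x,y_E(\lambda,c))$. This map is affine, so

$$Q(x,c)\triangleq\big(\|Y(x,c)\|^2,\ \|c-c(x)\|^2,\ G(Y(x,c)),\ T_1(c),\cdots,T_K(c)\big)$$

is a quadratic map with a bounded number of components. Let $\mathcal X$ be the union of the sets $Y(\Gamma(Q))$ over all these choices. There are polynomially many discrete choices and a bounded number of real ones. Hence $\mathcal X$ is the union of the images of polynomially many rational maps, each of polynomial degree in a bounded number of variables. Cramer's rule produces these maps in polynomial time.

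We claim that

$$G(\mathcal R)=G(\mathcal R\cap\operatorname{cl}\mathcal X).\tag{11}$$

Let $(x^*,y^*)\in\mathcal R$, let $\delta>0$ be admissible, and put $c_\delta\triangleq c(x^*)-\delta y^*$. Since $y^*$ minimizes $f_{0,c(x^*)}$ on $\mathcal F$, every $c$ and every $y\in\mathcal F$ satisfy

$$f_{\delta,c}(y)-f_{\delta,c}(y^*)\geqslant\delta\|y-y^*\|^2+2(c-c_\delta)^T(y-y^*).$$

Thus $f_{\delta,c}$ attains its minimum on $\mathcal F$ for every $c$, and each minimizer lies within $2\|c-c_\delta\|/\delta$ of $y^*$.

Choose $c$ outside the exceptional set of Lemma 3 with $\|c-c_\delta\|\leqslant\delta^2$. Form $Y$ and $Q$ from the $E$, $\lambda$ and tests supplied by that lemma. Then $Y(x^*,c)$ lies within $2\delta$ of $(x^*,y^*)$. Lemma 7 gives $(\tilde x,\tilde c)\in\operatorname{cl}\Gamma(Q)$ with $Q(\tilde x,\tilde c)=Q(x^*,c)$. The point $(\tilde x,\tilde y)\triangleq Y(\tilde x,\tilde c)$ belongs to $\operatorname{cl}\mathcal X$ and has the following properties:

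- $\tilde y$ minimizes $f_{\delta,\tilde c}$ on $\mathcal F$, by Lemma 3;
- $\|\tilde c-c(\tilde x)\|\leqslant\delta\|y^*\|+\delta^2$;
- its norm and its image under $G$ equal those of $Y(x^*,c)$.

These points stay bounded as $\delta\to0$. Any limit point lies in $\mathcal R\cap\operatorname{cl}\mathcal X$ and has image $G(x^*,y^*)$. This proves (11).

It follows that $w\in G(\mathcal R)$ if and only if there is $R$ such that, for every $\eta>0$, some $(x,y)\in\mathcal X$ satisfies

$$\begin{gathered}\|(x,y)\|^2\leqslant R,\qquad\|G(x,y)-w\|^2\leqslant\eta,\qquad g(y)\leqslant\eta,\qquad Cy\leqslant d+\eta\mathbf 1,\\f_{0,c(x)}(\tilde y)\geqslant f_{0,c(x)}(y)-\eta(1+\|\tilde y\|^2)\quad\text{for all }\tilde y\in\mathcal F.\end{gathered}\tag{12}$$

For necessity, take points of $\mathcal X$ close to the point supplied by (11). The factor $1+\|\tilde y\|^2$ absorbs the change in the linear term uniformly on $\mathcal F$. For sufficiency, take a limit point as $\eta\to0$.

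The second line of (12) is a statement about the image of the quadratic map $\tilde y\mapsto(f_{0,c(x)}(\tilde y),\|\tilde y\|^2,g(\tilde y),C\tilde y)$. After substituting the rational maps that describe $\mathcal X$, Lemma 7 gives it a short formula. Hence $G(\mathcal R)$ has a short formula, and Lemma 6 proves all claims about the value.

Suppose finally that the infimum is attained. We use definable choice [9, Chap. 6], which selects a point of a nonempty semialgebraic set by a first-order rule depending only on the dimension of the ambient space. In bounded dimension it therefore preserves short formulas.

Select an optimal $w$ and a corresponding $R$. The conditions (12) are monotone in $\eta$, so one of the finitely many rational maps serves for all $\eta>0$, and Lemma 6 identifies it. Select its parameters as a function of $\eta$. This gives a bounded semialgebraic curve $(x(\eta),y(\eta))$, which converges to an optimal solution as $\eta\to0$. Each coordinate of the limit is defined by a short formula and can be computed by Lemma 6. □

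*Remark 1* The algorithm never has to identify the correct tests. It searches all of $\mathcal X$ and checks optimality through (12), so Lemma 3 is needed only to show that $\mathcal X$ is large enough. The formula for $G(\mathcal R)$ is also short when $q_1$, $q_2$ and the $g_i$ have real coefficients. We use this in Theorem 3.

Taking $q_1=q$ and $q_2=-q$ gives the following result.

**Corollary 1** *Let $\mathcal F_1$ and $\mathcal F_2$ be nonempty and compact. Suppose that $\mathcal F_1$ is defined by a fixed number of quadratic or second-order cone constraints, and $\mathcal F_2$ by one second-order cone constraint and a fixed number of linear constraints. For every quadratic $q$, the value of $\min_{x\in\mathcal F_1}\max_{y\in\mathcal F_2}q(x,y)$ and an optimal $x$ can be computed exactly in polynomial time.*

## 4 Multilevel QCQP with One or More Second-Order Cone Constraints

We first show that quadratic games on balls simulate polynomial games on boxes. A *chain* in the variables $u$ is a finite sequence in which each term is a coordinate of $u$, the constant $1/2$, or a product of two earlier terms. Its *depth* is the largest number of nested products. Every explicitly given polynomial of bounded degree is an affine function of a chain of polynomial length and bounded depth.

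**Theorem 2** *Let $f$ be an affine function, with integer coefficients, of a chain in $u=(u_1,\cdots,u_s)$, and let*

$$v=\min_{u_1\in[-1,1]^n}\ \max_{u_2\in[-1,1]^n}\cdots\ f(u).$$

*In polynomial time one can construct a quadratic game (2) with value exactly $v$, of either of the following forms:*

*(i) it has $s+2$ moves, and every domain is a unit ball;*

*(ii) it has $s+1$ moves, the first $s$ domains are unit balls, and the last domain is, as prescribed, a product of two unit balls or the set (7).*

*For chains of bounded depth, one can instead obtain a value within $1$ of $v$, with coefficients whose common denominator and numerators are polynomially bounded in $s$, $n$, the length of the chain and the coefficients of $f$.*

*Proof* The function $\omega(\xi)\triangleq2\xi/(1+\xi^2)$ maps both $\mathbb R$ and $[-1,1]$ onto $[-1,1]$. Applied coordinatewise, it maps the ball of radius $n$ in $\mathbb R^n$ onto $[-1,1]^n$. Let player $i<s$ choose $\xi_i$ in this ball.

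Player $s$ chooses $\xi_s$ together with auxiliary variables, on which we wish to impose the following equations:

- for each scalar coordinate $\xi$ of $\xi_1,\cdots,\xi_s$, variables $a,u$ with $a-\xi^2=0$ and $u+ua-2\xi=0$;
- for the constant $1/2$, a variable $t$ with $2t-1=0$;
- for each product in the chain, a variable $t$ with $t-t_1t_2=0$, where $t_1,t_2$ represent the factors.

These equations have a unique solution for given $\xi_1,\cdots,\xi_s$, and in it the chain is evaluated at $\omega(\xi)$. Let the domain of player $s$ be the ball whose radius $R$ is $n^2$ times its dimension. This ball contains the solution whenever $\xi_s\in[-1,1]^n$.

Let $x$ collect the first $s$ moves, and let $\gamma(x)$ be the largest absolute residual of the equations. Let $F(x)$ be the affine function obtained by writing $f$ in the auxiliary variables. For every feasible $x$,

$$|u-\omega(\xi)|\leqslant|u(1+\xi^2)-2\xi|\leqslant(1+R)\gamma(x).$$

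The exact terms of the chain lie in $[-1,1]$. Hence, if two factors have errors at most $e$, their product variable has error at most $\gamma+(R+1)e$. Let $D$ be the depth, and let $\|f\|_1$ be the sum of the absolute coefficients of $f$ as an affine function of the chain. By induction,

$$|F(x)-f(\omega(\xi))|\leqslant L\gamma(x),\qquad L\triangleq(1+\|f\|_1)(R+2)^{D+1}.\tag{13}$$

Apply Lemma 5(a) to the equations, with radius $sn+R$, and obtain $q$ and $P$.

Suppose that player $s$ minimizes. Use the payoff $F+Lq$, and append the moves $y$ and $z$. For $\sigma=-1$ these are two moves, a maximization followed by a minimization. For $\sigma=1$ they form a single maximizing move. Player $s$ then minimizes $F+LP$.

By (13), this function is at least $f(\omega(\xi))$, and equality holds when the equations are satisfied. Its minimum is therefore

$$\min_{u_s\in[-1,1]^n}f(\omega(\xi_1),\cdots,\omega(\xi_{s-1}),u_s).$$

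Since $\omega$ maps each earlier ball onto the box, the game has value $v$. If player $s$ maximizes, use $F-Lq$ and reverse the directions of the appended moves. Rescaling turns all balls into unit balls.

For bounded depth, $L$ is polynomially bounded. Lemma 5(b) with $\varepsilon=1/L$ then gives the last claim. □

**Theorem 3** *Fix $r$, $\kappa$ and $m$, and let $s$ be given by (3). If $s\leqslant0$, the decision version of MQCQP is solvable in polynomial time. If $s\geqslant1$, it is $\Sigma_s\mathbb R$-complete. Hardness holds already for zero-sum games of form (i) in Theorem 2 when $\kappa=1$, and of form (ii) when $\kappa\geqslant2$.*

*Proof* The case $s\leqslant0$ follows from Lemmas 6 and 7 when $r=1$, and from Theorem 1 when $r=2$. Let $s\geqslant1$.

We first prove membership. Given a real point $x$, one can decide whether $x\in\mathcal R_r$ with polynomially many arithmetic operations and comparisons, by Lemmas 6 and 7. If $\kappa=1$, Remark 1 gives the same conclusion for $\mathcal R_{r-1}$. In both cases the conclusion holds for $\mathcal R_{s+1}$.

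Such a computation uses only rational constants and is described by an existential formula of polynomial size [7]. Applying this to the complement also gives a universal formula for $\mathcal R_{s+1}$. For $s=1$, the existential formula proves membership. For $s\geqslant2$, definition (1) gives a universal formula for $\mathcal R_s$, and each further use of (1) adds one quantifier block. Thus $\mathcal R_2$ has a formula with $s-1$ blocks, the first one universal. The question whether some $x\in\mathcal R_2$ has $q_1(x)\leqslant0$ is therefore in $\Sigma_s\mathbb R$.

We now prove hardness. Take a sentence from Lemma 8(i), and let $v$ be the value of the game on boxes with payoff $f$. For odd $s$, compactness shows that the sentence is true exactly when $v\leqslant0$. Theorem 2 completes the reduction.

For even $s$, the sentence is true exactly when $v<0$. The set $[v,\infty)$ has a formula with $s$ quantifier blocks. By Lemma 6(ii), $v$ is a root of a nonzero integer polynomial whose coefficients have at most exponentially many bits. Cauchy's root bound gives a polynomially bounded integer $N$ such that $v=0$ or $|v|\geqslant2^{-2^N}$. Hence $v<0$ if and only if $v+2^{-2^N}\leqslant0$.

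The number $2^{-2^N}$ is obtained from $1/2$ by $N$ squarings. So $f+2^{-2^N}$ is an affine function of a chain of polynomial length, and Theorem 2 applies to it. □

In [13], a problem is called computable if it can be solved to any precision in polynomial time. To classify this weaker task, consider the *gap problem* for (2). The domains are promised to be nonempty and to lie in balls about the origin of a given radius. The value is promised to satisfy $v\leqslant0$ or $v\geqslant1$, and one must decide whether $v\leqslant0$. By shifting and scaling $q$, this covers every rational threshold and precision. Membership of this problem in a class means that some language of the class gives the right answer on all promised instances.

**Theorem 4** *Fix $r$, $\kappa$ and $m$ with $s\geqslant1$. The gap problem is $\Sigma_s^p$-complete. Hardness holds for the forms of game listed in Theorem 3, even when $q$ has integer coefficients of polynomial magnitude. If $r$ is part of the input, the gap problem is PSPACE-complete.*

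*Proof* For $j\leqslant s$, replace $\mathcal F_j$ by the points of $\eta\mathbb Z^{n_j}$ within distance $n_j\eta$ of $\mathcal F_j$. Membership in this finite set is decidable in polynomial time by Lemmas 6 and 7. Its Hausdorff distance from $\mathcal F_j$ is at most $n_j\eta$. A Lipschitz bound for $q$ gives a rational $\eta$ of polynomial length for which the value changes by less than $1/2$.

After the first $s$ moves, the value of the remaining game can be compared with $1/2$ in polynomial time. This follows from Corollary 1 if $\kappa=1$, and from Lemmas 6 and 7 otherwise. Hence the gap problem is in $\Sigma_s^p$. When $r$ varies, discretize all moves and evaluate the game depth first, which takes polynomial space.

For hardness, take a formula from Lemma 8(ii) and encode truth values by $\pm1$. For odd $s$, let $f_0$ be $8$ times the number of violated clauses. For even $s$, let $f_0$ be $8$ minus $8$ times the number of satisfied terms. In both cases $f_0$ is a cubic polynomial with integer coefficients. The game with payoff $f_0$ and moves in $\{\pm1\}^n$ has value at most $0$ if the formula is true, and at least $8$ otherwise.

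Let $L_0$ be a polynomially bounded integer that bounds the absolute values of the partial derivatives of $f_0$ on the box, and put

$$f\triangleq f_0+L_0\sum_{j=1}^s(-1)^{j+1}\big(n-\|u_j\|^2\big).$$

The value of each discrete subgame with payoff $f_0$ is $L_0$-Lipschitz in the earlier moves for the $\ell_1$-norm. Also, $1-t^2\geqslant1-|t|$ on $[-1,1]$. By backward induction, no player in the game with payoff $f$ loses by rounding to the nearest vertex. This game on boxes therefore has the same value as the discrete game.

Apply the last part of Theorem 2, subtract $1$ from the payoff, and clear the common denominator. The resulting value is at most $0$ for a true formula and at least $1$ for a false one. The construction is polynomial in $s$ as well, which proves PSPACE-hardness. □

The first hard cases deserve a separate statement.

**Corollary 2** *For quadratic $q$, deciding whether*

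$$\min_{\|x\|\leqslant1}\ \max_{\|y\|\leqslant1}\ \min_{\|z\|\leqslant1}q(x,y,z)\leqslant0$$

*is $\exists\mathbb R$-complete and strongly NP-hard. The same holds for*

$$\min_{\|x\|\leqslant1}\ \max_{\|y\|\leqslant1,\ \|z\|\leqslant1}q(x,y,z)\leqslant0,$$

*and also when its inner domain is replaced by the intersection (7) of two concentric ellipsoids.*

*Remark 2* In each problem of Corollary 2, the worst-case cost of a given rational $x$ can be computed exactly in polynomial time. The hardness lies entirely in choosing $x$ from a single ball.

## 5 Concluding Remarks

We have classified optimistic multilevel quadratic programs in which each player has an independent domain with a fixed number of second-order cone and linear constraints. With one cone per player, the last two levels can be solved together in polynomial time. With two or more, the last level can still be solved, and every remaining level adds one step of the hierarchy. Unless $\mathrm P=\mathrm{NP}$, the boundary drawn in [13] between one cone and several is therefore also the boundary of polynomial-time solvability for nonconvex min-max problems.

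Theorem 1 is a complexity result rather than a practical method. Its exponent is large and depends on $k$ and $m$, and an efficient algorithm for the truncated cones of [13] would be of interest. The proof also uses the independence of the follower's domain from the leader's decision. We do not know whether the theorem survives without this assumption.
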